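# Lossless Embedding of Inference for Structured Multilabel Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference can be removed from multilabel prediction by building implication and exclusion constraints into the score model. When labels are represented by balls, existing methods either impose convex conditions that discard valid predictors, or use exact conditions that make training nonconvex. We show that exactness and convexity can be had together. For every constraint graph, a single convex set of quadratic scores contains only consistent predictors, and contains every consistent ball predictor, of any metric and dimension, after a rescaling that changes no prediction. A convex program can therefore match, label by label, the loss of any exactly constrained ball model. It is solvable in polynomial time in a setting where finding the ball model itself is NP-hard. We also prove two converses: for affine scores such an embedding requires an ellipsoidal feature domain, and it fails for constraints on three labels.

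## 1 Introduction

Label sets for documents and images often come with logical structure: some labels imply others, and some cannot occur together. A predictor can respect this structure by running inference over the label graph [3], or by passing its scores through a layer that enforces the rules [4]. In both cases the labels have to be coordinated at test time.

Mirzazadeh, Ravanbakhsh, Ding and Schuurmans [10] showed that this coordination can be moved into training. Their model maps inputs to a learned Euclidean space in which each label occupies a ball. Their main results, Theorems 3 and 4 of [10], give convex conditions under which independent label decisions are always legal. The conditions are only sufficient, and they can prevent the model from fitting as few as four points on a line.

Later work has taken two routes. Ball embeddings of ontologies and partial orders [7, 14], and hyperbolic embedding inference for multilabel prediction [16], use the exact geometric tests for containment or disjointness. These tests enter as penalties in nonconvex objectives, so training guarantees neither feasibility nor optimality. The other route retains convexity through linear inequalities between scores. Ma et al. [8] encourage such inequalities with a regularizer, and Marteau-Ferey, Bach and Rudi [9] enforce general linear inequalities between quadratic scores at every input by semidefinite constraints. As conditions on predictions, these inequalities are again only sufficient.

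Our main result (Theorem 5) replaces the conditions of [10] by convex conditions that are **necessary and sufficient**, once each label is allowed its own scale. It holds for every constraint graph and has no tuning parameter. We then show the following.

- Any vector of labelwise losses attained by a consistent ball model is attained by a convex program (Theorem 7).
- With bounded parameters this program is solvable in polynomial time, whereas the same task is NP-hard within the score model of [10] (Proposition 8 and Theorem 9).
- The result extends neither to affine scores on non-ellipsoidal feature domains nor to constraints on three labels (Theorems 11 and 12).

Several ingredients are known. Our semidefinite constraints have the form used in [9]. The S-lemma [12] certifies a single implication between quadratics, but its multiplier depends on the unknown parameters, so the resulting condition is bilinear. We use the fact that, for balls, all these multipliers can be absorbed simultaneously by dividing each score by its radius. This normalization is classical in inversive geometry [15]. To our knowledge, it has not previously been used to make constrained training convex without loss.

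The paper is theoretical. We do not report experiments, and we take the label relationships as given.

## 2 Background

There are $\ell$ labels, an acyclic set of implications $i\Rightarrow j$, and a set of exclusions $i\,\#\,j$ between distinct labels. Let $\mathcal Y\subseteq\{0,1\}^\ell$ be the set of legal labellings. An input has a feature vector $\phi\in\mathbb R^n$, and inference computes

$$\arg\max_{\mathbf y\in\mathcal Y}\ \sum_k y_k s_k(\phi). \tag{1}$$

The *labelwise rule* instead sets $y_k=1$ exactly when $s_k(\phi)>0$. For $\delta\ge0$, call the scores *$\delta$-consistent* if, for all $\phi\in\mathbb R^n$,

$$s_i(\phi)>-\delta\ \text{ implies }\ s_j(\phi)>\delta\qquad\text{for } i\Rightarrow j, \tag{2}$$

$$\min\{s_i(\phi),s_j(\phi)\}\le-\delta\qquad\text{for } i\,\#\,j. \tag{3}$$

*Consistent* means $0$-consistent, which says that the labelwise rule is always legal. As in [10], the guarantee does not depend on the feature map.

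**Eliminating Inference** We recall the argument of Propositions 5 and 6 of [10]. If the scores are $\delta$-consistent and $|e_k|\le\delta$, then thresholding $s_k+e_k$ at zero gives a legal labelling, which therefore maximizes $\sum_k y_k(s_k+e_k)$ over $\mathcal Y$. Taking $e=0$ solves (1). For a target $\mathbf t\in\mathcal Y$, the structured hinge loss of any scores satisfies

$$\max_{\mathbf y\in\mathcal Y}\sum_k\big(\delta|y_k-t_k|+(y_k-t_k)s_k\big)\ \le\ \sum_k\big(\delta-(2t_k-1)s_k\big)_+, \tag{4}$$

since the right side is the maximum over $\{0,1\}^\ell$. Taking $e_k=\delta(1-2t_k)$ shows that equality holds for $\delta$-consistent scores.

**Ball Models** By Lemma 2 of [10], the scores considered there have the form

$$s_k(\phi)=\gamma_k-\|\mu-\nu_k\|^2,\qquad \mu=U\phi, \tag{5}$$

with $U$, $\nu_k$ and $\gamma_k$ learned. Writing $d=\|\nu_i-\nu_j\|$ and fixing $\alpha>0$, their conditions for implication and exclusion are respectively

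$$\gamma_i+\delta+(1+\alpha)d^2\le\gamma_j-\delta,\qquad (\alpha/2)^2d^2\ge\gamma_i+\delta, \tag{6}$$

$$d^2/2>\gamma_i+\gamma_j+2\delta. \tag{7}$$

To see what can be lost, take $n=1$, an exclusion $1\,\#\,2$, and inputs $-1,0,1,8$ with label sets $\emptyset,\{1\},\{2\},\{2\}$. Two disjoint intervals fit these data. In any model (5) that fits them, put $p=\|U\|^2$. The affine function $s_1+p\phi(\phi+1)$ is nonpositive at $-1$ and positive at $0$, so $s_1(2)>-6p$. The affine function $s_2-p(\phi-1)(8-\phi)$ is positive at $1$ and $8$, so $s_2(2)>6p$. But (7) forces $s_1+s_2\le\gamma_1+\gamma_2-d^2/2<0$ everywhere. Thus every model satisfying (7) mislabels one of the four inputs.

From now on we project each $\nu_k$ onto the range of $U$ and adjust $\gamma_k$ so that $s_k$ is unchanged. Then $\gamma_k=\max s_k$. A *ball model* is a model (5) with $U\ne0$ and all $\gamma_k\ne0$. The second requirement loses no predictor: a label with $\gamma_k=0$ is never predicted, and lowering $\gamma_k$ preserves (2) and (3). When $\gamma_k>0$ we write $r_k=\sqrt{\gamma_k}$.

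The margin conditions in [10] break ties differently from (2) and (3). For ball models they imply ours, because $s_j$ has no local minimum. In particular, every ball model admitted by (6) and (7) is $\delta$-consistent.

## 3 Embedding Label Constraints Exactly

### 3.1 Score Model

We give each label its own symmetric matrix:

$$s_k(\phi)=z^\top\Theta_k z,\qquad z=(\phi,1). \tag{8}$$

These scores are linear in the parameters and include all ball models. We identify a quadratic function with its matrix. It is nonnegative on $\mathbb R^n$ exactly when the matrix is positive semidefinite. Let $E$ be the matrix of the constant function $1$, and define the convex set

$$\mathcal K_\delta=\big\{\Theta:\ \ \Theta_j-\Theta_i\succeq2\delta E\ \text{ for } i\Rightarrow j,\quad \Theta_i+\Theta_j\preceq-2\delta E\ \text{ for } i\,\#\,j\big\}. \tag{9}$$

**Lemma 1** *Every member of $\mathcal K_\delta$ is $\delta$-consistent.*

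*Proof:* The constraints say that $s_j\ge s_i+2\delta$ and $s_i+s_j\le-2\delta$, respectively. These give (2) and (3). ∎

The converse rests on one identity.

**Lemma 2** *If $a$, $b$ and $a+b$ are nonzero and $d=\|\nu-\nu'\|$, then*

$$\frac{a^2-\|\mu-\nu\|^2}{a}+\frac{b^2-\|\mu-\nu'\|^2}{b}=\frac{(a+b)^2-d^2}{a+b}-\frac{a+b}{ab}\Big\|\mu-\frac{b\nu+a\nu'}{a+b}\Big\|^2. \tag{10}$$

*Proof:* The two sides have the same quadratic and linear terms in $\mu$. At $\mu=(b\nu+a\nu')/(a+b)$ the left side is $a+b-(ad^2+bd^2)/(a+b)^2$, which equals the right side. ∎

### 3.2 Embedding Implication Constraints

**Theorem 3** *In a ball model with $\gamma_i,\gamma_j>0$, condition (2) implies*

$$\frac{s_j}{r_j}-\frac{s_i}{r_i}\ \ge\ \frac{\delta}{r_j}\qquad\text{on }\mathbb R^n. \tag{11}$$

*For $\delta=0$, conditions (2) and (11) are equivalent.*

*Proof:* For $\delta=0$, (11) clearly implies (2). Now assume (2) for some $\delta\ge0$. Then $\gamma_j>\delta$. Put $r_i^+=\sqrt{\gamma_i+\delta}$ and $r_j^-=\sqrt{\gamma_j-\delta}$. In the range of $U$, which has positive dimension, the open ball of radius $r_i^+$ about $\nu_i$ lies in the open ball of radius $r_j^-$ about $\nu_j$. Hence $d=\|\nu_i-\nu_j\|\le r_j^--r_i^+$. It follows that $r_i\le r_i^+\le r_j^-\le r_j$ and that $g:=r_j-r_i\ge d$.

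*Case 1:* $g=0$. Then $\delta=d=0$ and $s_i=s_j$, so (11) holds.

*Case 2:* $g>0$. Apply (10) with $a=r_j$ and $b=-r_i$. The coefficient of the squared norm on the right is $g/(r_ir_j)>0$. Therefore

$$\frac{s_j}{r_j}-\frac{s_i}{r_i}\ \ge\ g-\frac{d^2}{g}\ \ge\ g-d\ \ge\ (r_j-r_j^-)+(r_i^+-r_i)=\frac{\delta}{r_j+r_j^-}+\frac{\delta}{r_i^++r_i}\ \ge\ \frac{\delta}{r_j}.$$

This is (11). ∎

### 3.3 Embedding Mutual Exclusion Constraints

**Theorem 4** *In a ball model with $\gamma_i,\gamma_j>0$, condition (3) implies*

$$\frac{s_i}{r_i}+\frac{s_j}{r_j}\ \le\ -\frac{4\delta}{r_i+r_j}\qquad\text{on }\mathbb R^n. \tag{12}$$

*For $\delta=0$, conditions (3) and (12) are equivalent.*

*Proof:* For $\delta=0$, (12) clearly implies (3). Under (3), the open balls of radii $\sqrt{\gamma_i+\delta}$ and $\sqrt{\gamma_j+\delta}$ about $\nu_i$ and $\nu_j$ are disjoint. Using the Cauchy–Schwarz inequality,

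$$d^2\ \ge\ r_i^2+r_j^2+2\delta+2\sqrt{(r_i^2+\delta)(r_j^2+\delta)}\ \ge\ (r_i+r_j)^2+4\delta.$$

Now (10), with $a=r_i$ and $b=r_j$, gives (12). ∎

### 3.4 Embedding All Constraints at Once

A label receives the same scale in (11) and (12), whichever other label it is compared with. The inequalities can therefore be combined even when the constraints form cycles, as they do among exclusive siblings.

**Theorem 5** *Fix any graph of implications and exclusions, and let $s$ be a ball model.*

*(a) The model $s$ is consistent if and only if $(c_1s_1,\dots,c_\ell s_\ell)\in\mathcal K_0$ for some $c_1,\dots,c_\ell>0$.*

*(b) If $s$ is $\delta$-consistent, then $(c_1s_1,\dots,c_\ell s_\ell)\in\mathcal K_\delta$ for some $c_1,\dots,c_\ell\ge1$. For labels with $\gamma_k>0$ one can take $c_k=2R/r_k$, where $R$ is the largest radius.*

*Proof:* We first prove (b). With $c_k=2R/r_k$, Theorems 3 and 4 give every inequality of (9) between labels with positive $\gamma$.

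If $i\Rightarrow j$ and $\gamma_j<0$, then (2) forces $\gamma_i<0$. Since the implications are acyclic, we can therefore process the labels with negative $\gamma$ last, each one after all the labels it implies. For such a label $k$, the function $-s_k$ is at least a positive multiple of $1+\|\mu\|^2$, while every $|s_j|$ is at most a multiple of $1+\|\mu\|^2$. So we can choose $c_k\ge1$ such that

$$c_ks_k\le-2\delta-|c_js_j|\qquad\text{for every label } j \text{ already scaled}.$$

Any constraint between $k$ and an earlier label $j$ is $k\Rightarrow j$ or $k\,\#\,j$, and its inequality in (9) now holds. This proves (b).

The forward direction of (a) is (b) with $\delta=0$. The reverse direction follows from Lemma 1, since positive rescaling preserves signs. ∎

The set $\mathcal K_\delta$ does not depend on $U$, the centres, the radii or the embedding dimension. A learner never has to know the scales $c_k$. It simply optimizes over (9).

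## 4 Properties

### 4.1 Large Margin Training

Given examples $(\phi_m,\mathbf t_m)$ with legal targets and a margin $\delta>0$, let

$$H_k(s_k)=\sum_m\big(\delta-(2t_{mk}-1)s_k(\phi_m)\big)_+ .$$

**Proposition 6** *On $\mathcal K_\delta$, the labelwise rule solves (1) and the structured hinge loss equals $\sum_kH_k$. For every $\delta$-consistent ball model $s^*$, some member of $\mathcal K_\delta$ makes the same predictions at all inputs and has loss at most $\sum_kc_kH_k(s_k^*)$, with $c_k$ as in Theorem 5(b).*

*Proof:* The first statement follows from Lemma 1 and Section 2. For the second, take $(c_ks_k^*)_k$ and use $(\delta-cu)_+\le c(\delta-u)_+$ for $c\ge1$. ∎

Thus both equivalences of [10] are retained. In addition, convex training reaches zero loss whenever any $\delta$-consistent ball model does, which the example in Section 2 shows to be false under (7).

### 4.2 Matching the Losses of Exact Ball Models

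The factors $c_k$ can be removed by making the scales into variables. We use the standard fact that the perspective $\tau J(\Xi/\tau)$ of a convex function $J$ is jointly convex for $\tau>0$ [1]. This is the device behind the Charnes–Cooper transformation [2].

**Theorem 7** *Let $J_k$ be any convex objective for the score of label $k$, such as $H_k$ plus a regularizer, and let $\varepsilon_k$ be a budget for it. The system*

$$\Xi\in\mathcal K_0,\qquad \tau_k\ge1,\qquad \tau_kJ_k(\Xi_k/\tau_k)\le\varepsilon_k\tau_k\qquad(k=1,\dots,\ell) \tag{13}$$

*is convex in $(\Xi,\tau)$. Every solution yields consistent scores $s_k=\Xi_k/\tau_k$ with $J_k(s_k)\le\varepsilon_k$ for all $k$. A solution exists whenever some consistent ball model meets these budgets.*

*Proof:* Convexity follows from that of the perspective. A solution $\Xi$ is consistent by Lemma 1 and remains so after positive rescaling. Dividing the last constraint by $\tau_k$ gives the budget. If a consistent ball model $s^*$ meets the budgets, set $\tau_k=c_k$ and $\Xi_k=c_ks_k^*$, using Theorem 5(b) with $\delta=0$. ∎

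In particular, bisection on a common budget finds consistent scores whose worst labelwise objective is, to any prescribed accuracy, no larger than the global optimum over all consistent ball models. The same holds for any positively weighted maximum.

The scores returned by (13) need not satisfy the margin form of (2) and (3). Nevertheless, for $J_k=H_k$, inequality (4) bounds their structured hinge loss by $\sum_k\varepsilon_k$. If the budgets are the losses of a $\delta$-consistent ball model, this sum is exactly that model's structured hinge loss.

## 5 Efficient Implementation

### 5.1 Solving the Convex Program

**Proposition 8** *Let the data, $\delta>0$, budgets $\varepsilon_k\ge0$, a tolerance $\eta>0$ and a bound $B$ be rational. Suppose some consistent ball model has $H_k\le\varepsilon_k$, $\|\Theta_k\|_F\le B$ and $1/B\le\gamma_k\le B$ for all $k$. Then exactly consistent scores (8) with $H_k\le\varepsilon_k+\eta$ for all $k$ can be found in time polynomial in the input length.*

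*Proof:* Consider (13) with $J_k=H_k$ and budgets $\varepsilon_k+\eta$. Its last constraints read $F_k\le0$, where

$$F_k=\sum_m\big(\delta\tau_k-(2t_{mk}-1)z_m^\top\Xi_kz_m\big)_+-(\varepsilon_k+\eta)\tau_k .$$

Each $F_k$ is Lipschitz in $(\Xi_k,\tau_k)$ with constant $\Lambda=\eta+\max_k\varepsilon_k+\sum_m(\delta+\|z_m\|^2)$. The solution constructed in Theorem 7 has $2\le\tau_k\le2B$ and $F_k\le-2\eta$.

Choose $h_k\in\{1,\dots,\ell\}$ with $h_i>h_j$ whenever $i\Rightarrow j$. Subtract $\xi h_kI$ from $\Xi_k$, where $\xi=\eta/(\Lambda(\ell(n+1)+1))\le1$. Every matrix inequality now has slack at least $\xi I$. All points within distance $\xi/2$ of the new point are feasible, since the two perturbations together change $F_k$ by at most $\eta$.

The feasible set thus contains a ball of radius $\xi/2$ at distance $\mathrm{poly}(B,\ell,n)$ from the origin. Membership and separation at rational points can be decided exactly in polynomial time, using Gaussian elimination for the matrix inequalities. The ellipsoid method [5] finds a point of such a set in time polynomial in the dimension and in the encoding lengths of the inner and outer radii. ∎

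The model (8) has $O(\ell n^2)$ parameters and costs more to evaluate than (5). This expense comes from learning the metric. If the embedding $\mu\in\mathbb R^{n'}$ is fixed, for instance as the output of a pretrained network, we may restrict each score to the form $-a\|\mu\|^2+2w^\top\mu+b$. Such a function is nonpositive everywhere exactly when $a\ge0$, $b\le0$ and $\|w\|^2\le-ab$. Hence (9) becomes one second-order cone constraint per edge, with $n'+2$ parameters per label. Rescaling preserves this form, so Theorems 5 and 7 still cover all ball models with that embedding.

### 5.2 Hardness Within the Ball Model

One might hope to repair (6) and (7) while keeping the score model (5). Unless P = NP, no efficient method can do so exactly. As in the work of Pitt and Valiant [11], it is the enlargement of the hypothesis class that makes learning tractable.

**Theorem 9** *For $\delta=1/20$, it is NP-hard to distinguish data sets on which some $\delta$-consistent ball model has zero hinge loss from data sets on which every consistent ball model makes an error. This holds when the constraints are disjoint exclusion pairs and the model in the first case satisfies the bounds of Proposition 8 with polynomial $B$.*

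*Proof:* We reduce from 3SAT with three distinct literals per clause. The feature space has an orthonormal basis consisting of $v$ and a vector $u_a$ for each literal $a$. Give each clause and each variable its own origin $o\in\{100v,200v,\dots\}$.

- A clause $\{a,b,c\}$ contributes one label. It is on at $o\pm18v$ and off at the eight points $o\pm u_a\pm u_b\pm u_c$.
- A variable with literals $a,\bar a$ contributes two exclusive labels. Label $a$ is on at $o-9v\pm u_a$ and off at $o-11v\pm u_a$. Label $\bar a$ is on at $o+9v\pm u_{\bar a}$ and off at $o+11v\pm u_{\bar a}$.

Each label is off at all other listed points. Every target has at most one label on, and so is legal. Write $q(u)=\|Uu\|^2$.

Suppose a consistent ball model fits the data. Call a literal $a$ *heavy* if $q(u_a)\ge99q(v)$. A clause score $s$ has average $s(o)-324q(v)$ over its two positive points, and average $s(o)-q(u_a)-q(u_b)-q(u_c)$ over its eight negative points. Hence

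$$q(u_a)+q(u_b)+q(u_c)>324q(v),$$

so every clause contains a heavy literal.

For a literal label $a$, let $g(x)=s_a(o+(x-10)v)-q(u_a)$. This is the average of $s_a$ at $o+(x-10)v\pm u_a$, so $g(1)>0\ge g(-1)$. The function $g(x)-q(v)(1-x^2)$ is affine and agrees with $g$ at $\pm1$, so it is positive at $x=10$. That is,

$$s_a(o)>q(u_a)-99q(v).$$

The same argument with $-v$ applies to $\bar a$. By consistency at $o$, the literals $a$ and $\bar a$ are not both heavy. Making the heavy literals true therefore satisfies the formula.

Conversely, take a satisfying assignment. Let $Uv=v$, and let $Uu_a$ be $18u_a$ for true literals and $u_a$ for false ones. Give each clause label centre $o$ and $\gamma=325$. It scores $1$ at its positive points and at most $-1$ at its eight negative points. Give labels $a$ and $\bar a$ centres $o-9.75v$ and $o+9.75v$, with $\gamma_a=q(u_a)+1$ and $\gamma_{\bar a}=q(u_{\bar a})+1$. Each scores $7/16$ at its positive points and $-9/16$ at its two designated negative points.

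For any label, every remaining data point differs from its centre by at least $18.75$ in the $v$ coordinate, and so scores below $-1$. The hinge loss is therefore zero. The model is $\delta$-consistent because exclusive centres are $19.5$ apart and $\sqrt{325.05}+\sqrt{2.05}<19.5$. Its parameters are polynomially bounded, with $2\le\gamma_k\le325$. ∎

On the satisfiable instances of this reduction, Proposition 8 with $\varepsilon_k=0$ and $\eta<\delta$ finds, in polynomial time, a consistent predictor with no training errors.

## 6 Limits of Lossless Embedding

We now ask which other geometries and constraints admit an analogue of Theorem 5. Let the features range over a bounded set $Z\subset\mathbb R^n$, $n\ge2$, whose closed convex hull $\Omega$ has nonempty interior, and let the scores be affine. Fix a family of *forbidden sets* of labels, each of size at least two and none containing another.

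A tuple of scores is *sound* if the scores of a forbidden set are never all positive on $Z$. It is *strictly sound* if they are never all nonnegative on $\Omega$. A *lossless embedding* is any convex set of sound tuples that contains a positive labelwise rescaling of every strictly sound tuple. No computational condition is imposed.

**Lemma 10** *If $\mathcal C$ is a lossless embedding and $S$ is forbidden, there are constants $\lambda_k>0$ such that $\sum_{k\in S}\lambda_ks_k\le0$ on $\Omega$ for all $s\in\mathcal C$.*

*Proof:* For $\phi\in Z$, the convex set $\{(s_k(\phi))_{k\in S}:s\in\mathcal C\}$ misses the open positive orthant. Separation gives a probability vector $\lambda(\phi)$ with $\sum_{k\in S}\lambda_k(\phi)s_k(\phi)\le0$ throughout $\mathcal C$.

In the test tuples below, scores outside $S$ equal $-1$ and unspecified scores in $S$ equal $1$. The tuple with $s_k=-1$ is strictly sound, and its rescaling in $\mathcal C$ shows that $\lambda_k(\phi)>0$.

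For distinct $\phi,\phi'\in Z$, choose an affine $f$ with $f(\phi)=1$ and $f(\phi')=-1$. For distinct $i,j\in S$ and $0<\epsilon<1$, the tuple with $s_i=f-\epsilon$ and $s_j=-f-\epsilon$ is strictly sound. Its scaling factors satisfy

$$\lambda_i(\phi)c_i(1-\epsilon)\le\lambda_j(\phi)c_j(1+\epsilon),\qquad \lambda_j(\phi')c_j(1-\epsilon)\le\lambda_i(\phi')c_i(1+\epsilon).$$

Multiply, cancel $c_ic_j$ and let $\epsilon\to0$ to obtain $\lambda_i(\phi)/\lambda_j(\phi)\le\lambda_i(\phi')/\lambda_j(\phi')$. By symmetry equality holds. So $\lambda$ is constant on $Z$, and the inequality extends to $\Omega$. ∎

### 6.1 Other Feature Domains

The next proof reduces losslessness to a relation among the tangents at three boundary points. This relation is Segre's lemma of tangents [13], and Kozma and Kurusa [6] give a closely related characterization of ellipsoids. We include the geometric argument for completeness.

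**Theorem 11** *Three pairwise exclusive labels admit a lossless embedding if and only if $\Omega$ is an ellipsoid.*

*Proof:* *Sufficiency.* We may take $\Omega$ to be the unit ball. Let $\mathcal C$ be defined by $s_i+s_j\le0$ on $\Omega$ for all $i\ne j$. Given a strictly sound triple, add a small positive constant so that it remains strictly sound and no score has maximum zero. It suffices to rescale this larger triple into $\mathcal C$.

For $f=w^\top\phi+b$ put $D(f)=\|w\|^2-b^2$. Then $D(f)>0$ exactly when $f$ changes sign on $\Omega$, and $D(f)<0$ exactly when $f$ has no zero there. Scale each score that changes sign to have $D=1$. For two such scores $f,g$, strictly separating $(f,g)(\Omega)$ from the nonnegative quadrant gives $\lambda>0$ with $f+\lambda g<0$ on $\Omega$. Since $D(f+tg)/t=t+1/t+\text{const}$, this quantity stays negative as $t$ moves from $\lambda$ to $1$. Thus $f+tg$ never acquires a zero, and $f+g<0$ on $\Omega$.

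In every other pair, at least one score is negative throughout $\Omega$. Multiplying all such scores by a large constant completes the rescaling.

*Necessity.* By Lemma 10 there are constants $\rho_1,\rho_2,\rho_3>0$ such that every strictly sound triple can be rescaled to satisfy

$$s_k+\rho_ks_{k+1}\le0\quad\text{on }\Omega\qquad(k\bmod3). \tag{14}$$

This property passes to every planar projection of $\Omega$, so suppose first that $n=2$. Call a boundary point *smooth* if it has a unique supporting line. All but countably many are smooth. Call a triangle of smooth points *good* if each side meets the interior of $\Omega$.

*Step 1: tangents of a good triangle.* Let $\beta_1,\beta_2,\beta_3$ be the barycentric coordinates of a good triangle $p_1p_2p_3$. No point $p\in\Omega$ has two negative coordinates. For example, $\beta_1(p),\beta_2(p)<0$ would put $p_3$ in the interior of the triangle $pp_1p_2$. Hence $(-\beta_k-\epsilon)_k$ is strictly sound for $\epsilon>0$.

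Normalize its scaling factors in (14) to sum to one, and pass to a subsequential limit as $\epsilon\to0$. This gives $c_k\beta_k+\rho_kc_{k+1}\beta_{k+1}\ge0$ on $\Omega$. Each $\beta_k$ takes negative values on $\Omega$, so all the limiting $c_k$ are positive. The tangent at $p_{k+2}$ is therefore

$$\beta_k+a_k\beta_{k+1}=0,\qquad a_k=\rho_kc_{k+1}/c_k,$$

and $a_1a_2a_3=\rho_1\rho_2\rho_3$. The tangents are unique, so exchanging $p_1$ and $p_2$ replaces $a_1a_2a_3$ by its reciprocal. The product must therefore be $1$. In the coordinates $x_1=\beta_1$, $x_2=a_1\beta_2$, $x_3=a_1a_2\beta_3$, the tangents at $p_1,p_2,p_3$ are

$$x_2+x_3=0,\qquad x_1+x_3=0,\qquad x_1+x_2=0. \tag{15}$$

*Step 2: boundary arcs lie on conics.* Fix smooth points $p_1,p_2$ whose chord meets the interior. Let affine functions $T_1,T_2$, nonnegative on $\Omega$, define their tangents, and let $h$ define the line of the chord. Consider $F=T_1T_2/h^2$ on either open boundary arc between them.

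If $p_3$ is a smooth point of the arc with $F(p_3)>0$, then $p_1p_2p_3$ is good. Indeed, a side $p_ip_3$ missing the interior would lie on the tangent at $p_i$. By (15), $F$ is a constant multiple of

$$1+\frac{x_1+x_2}{x_3}+\frac{x_1x_2}{x_3^2},$$

whose derivative along the tangent at $p_3$ is zero. Since $F$ is locally Lipschitz in arc length, it is locally constant wherever it is positive. So $F$ is either identically zero on the arc or a positive constant. In the second case the arc lies on a conic, which is nondegenerate because $T_1,T_2,h$ are linearly independent by (15).

The boundary is not contained in two lines, so one of the arcs, say $A$, lies on a nondegenerate conic $\Gamma$. Repeat the argument with $p_1,p_2$ inside $A$. Their chord meets the interior, since $A$ contains no segment. Both new arcs contain pieces of $A$ on which the new $F$ is positive. Each therefore lies on a conic sharing infinitely many points with $\Gamma$, and hence on $\Gamma$. The whole boundary lies on $\Gamma$, which must be an ellipse.

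*Step 3: higher dimensions.* Every planar projection of $\Omega$ is now an ellipse. On each two-dimensional subspace, the support function of $\Omega$ is thus a linear function plus a Euclidean norm. Its odd part is consequently linear on $\mathbb R^n$, and its even part is a norm obeying the parallelogram law. So $\Omega$ is an ellipsoid. ∎

This explains the role of balls. After division by $1+\|\mu\|^2$, ball scores become affine functions on a sphere, by stereographic projection. General quadratic scores, divided by $\|z\|^2$, are affine functions of $zz^\top/\|z\|^2$. There $\Omega$ is the set of positive semidefinite matrices of trace one, whose boundary contains segments when $n\ge2$. Hence Theorem 5 cannot be extended from ball models to all quadratic models, whatever convex set of consistent quadratic scores replaces $\mathcal K_0$.

### 6.2 Constraints on Three Labels

**Theorem 12** *The forbidden sets $\{1,2,3\}$ and $\{1,2,4\}$ admit no lossless embedding, for any $\Omega$.*

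*Proof:* Suppose they do, and let $\lambda,\lambda'$ be the weights given by Lemma 10 for the two sets. Put the origin in the interior of $\Omega$, and let $x,y$ be two coordinate functions. For $\kappa,\epsilon>0$, the tuple

$$(x-\epsilon,\ \ y-\epsilon,\ \ -x-y-\epsilon,\ \ -x-\kappa y-\epsilon)$$

is strictly sound. Let $c_k$ be its scaling factors, and normalize $a_k=\lambda_kc_k$, $k=1,2,3$, to sum to one. Then $(a_1-a_3)x+(a_2-a_3)y\le\epsilon$ on a fixed neighbourhood of the origin. As $\epsilon\to0$ all three $a_k$ tend to $1/3$, so $\lambda_1c_1/(\lambda_2c_2)\to1$.

The same argument for the second set gives $\lambda_1'c_1/(\lambda_2'c_2)\to1/\kappa$. Hence $\kappa=\lambda_1\lambda_2'/(\lambda_2\lambda_1')$, which cannot hold for every $\kappa>0$. ∎

## 7 Conclusion

Implications and exclusions can be embedded by convex constraints without discarding any consistent ball predictor. The resulting programs match the labelwise losses of exactly constrained ball models, although those models are NP-hard to fit directly. For affine scores, embeddings of this kind require an ellipsoidal domain and do not extend to general constraints on three labels.

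Two questions remain. For the loss summed over labels, Proposition 6 incurs the factors $c_k$, while Theorem 7 needs the total to be divided among the labels in advance. We do not know whether the best total can be matched in polynomial time. It would also be useful to reduce the $O(\ell n^2)$ parameters required when the metric is learned.

## References

[1] S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[2] A. Charnes and W. W. Cooper. Programming with linear fractional functionals. *Naval Research Logistics Quarterly*, 9, 1962.

[3] J. Deng, N. Ding, Y. Jia, A. Frome, K. Murphy, S. Bengio, Y. Li, H. Neven, and H. Adam. Large-scale object classification using label relation graphs. In *ECCV*, 2014.

[4] E. Giunchiglia and T. Lukasiewicz. Multi-label classification neural networks with hard logical constraints. *JAIR*, 72, 2021.

[5] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

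[6] J. Kozma and Á. Kurusa. Ceva's and Menelaus' theorems characterize the hyperbolic geometry among Hilbert geometries. *Journal of Geometry*, 106:465–470, 2015.

[7] M. Kulmanov, W. Liu-Wei, Y. Yan, and R. Hoehndorf. EL embeddings: Geometric construction of models for the description logic EL++. In *IJCAI*, 2019.

[8] Y. Ma, V. Ganapathiraman, Y. Yu, and X. Zhang. Convex representation learning for generalized invariance in semi-inner-product space. In *ICML*, 2020.

[9] U. Marteau-Ferey, F. Bach, and A. Rudi. Non-parametric models for non-negative functions. In *NeurIPS*, 2020.

[10] F. Mirzazadeh, S. Ravanbakhsh, N. Ding, and D. Schuurmans. Embedding inference for structured multilabel prediction. In *NIPS*, 2015.

[11] L. Pitt and L. G. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, 35, 1988.

[12] I. Pólik and T. Terlaky. A survey of the S-lemma. *SIAM Review*, 49, 2007.

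[13] B. Segre. Ovals in a finite projective plane. *Canadian Journal of Mathematics*, 7, 1955.

[14] R. Suzuki, R. Takahama, and S. Onoda. Hyperbolic disk embeddings for directed acyclic graphs. In *ICML*, 2019.

[15] J. B. Wilker. Inversive geometry. In *The Geometric Vein*. Springer, 1981.

[16] B. Xiong, M. Cochez, M. Nayyeri, and S. Staab. Hyperbolic embedding inference for structured multi-label prediction. In *NeurIPS*, 2022.
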